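# A Short Proof that Porembski's Modified Cone Adaptation Algorithm Is Finite and Exact under the FC Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski (2002) modified a pure cutting plane algorithm for concave minimization so that it reaches an exact global optimum in finitely many steps. His theorem assumes a full-dimensional polytope, compact level sets and a condition called FC, which every strictly concave function satisfies. We give a short, self-contained proof under the same assumptions. It rests on one inequality for cone adaptation cuts and on a description of the part of the polytope that a valid cut removes. No bound on the depth of concavity cuts is needed, and the radius in the modification may be any positive number. The same argument covers Porembski's implementation, provided that each of its tests starts with a tolerance not smaller than a fixed positive constant.

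**Key words:** Concave minimization, Cutting plane, Concavity cut, Cone adaptation, Finite convergence.

## 1. Introduction

We study the problem

$$\text{minimize } f(y)\quad\text{subject to } y\in P, \tag{1.1}$$

where $P=\{y\in\mathbb R^n\mid Ay\le b\}$ is a full-dimensional polytope and $f:\mathbb R^n\to\mathbb R$ is concave, hence continuous. The convex level sets

$$L(\gamma)=\{y\in\mathbb R^n\mid f(y)\ge\gamma\} \tag{1.2}$$

are assumed to be compact.

A pure cutting plane algorithm repeatedly finds a locally optimal vertex and cuts it off, until nothing is left of $P$. The classical cut for this purpose is the concavity cut of Tuy (1964). Such cuts can become shallow, so termination needs a further device. Majthay and Whinston (1974) added facial cuts. Porembski (2001) deepened the concavity cut by *cone adaptation* and obtained finite convergence to an $\varepsilon$-optimal solution for $\varepsilon>0$. Finite and exact methods of branch and bound type were given by Shectman and Sahinidis (1998), Al-Khayyal and Sherali (2000), and Locatelli and Thoai (2000).

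Porembski (2002, Theorem 3.3) treated cone adaptation with $\varepsilon=0$. He changed the choice of the vertex to be cut off and proved finite convergence under the FC condition, which we recall in Subsection 3.1. His proof, the only one we know, uses:

- a depth theorem based on the 2001 paper;
- a second depth theorem for concavity cuts at vertices of $P$;
- a covering of $P$ by two auxiliary polytopes, with several results on their position;
- an induction on the incumbent solutions.

We replace these by two observations. First, it is enough to bound the distance from the eliminated vertex to the *remaining polytope*, rather than to the cutting hyperplane. This bound can be read off from one affine identity. Second, the part of $P$ behind a valid cut is itself a polytope, spanned by points of the level set that lie on edges of $P$. It follows that an infinite run would accumulate at a point that is never cut off, and that the modification is designed to detect. Because this point is never cut off, the depth of the cuts at vertices of $P$ plays no role.

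The algorithm, the FC condition, the polytope $Q$ used below and the strategy of keeping the cone's vertices away from the boundary of the level set are Porembski's. We follow his 2002 description of cone adaptation. That deep cuts in a bounded set must be finite in number is a standard argument (cf. Horst and Tuy, 1996, Theorem V.2). Reduction to the edges of $P$ is familiar from reverse convex programming (Hillestad and Jacobsen, 1980). None of these results is assumed in our proofs.

Section 2 describes the cuts and proves the inequality. Section 3 proves Porembski's theorem. Section 4 treats the implementation under a lower bound on the starting tolerance, and explains why we state that bound explicitly.

## 2. Valid cuts and the reach of cone adaptation

Let $\hat f$ be the value of the incumbent solution, which initially is a vertex of $P$, and write $L=L(\hat f)$. The set $L$ can only grow during a run. Put $P_1=P$. The $k$th cut is an inequality $g(y)\ge0$ with $g$ affine, and $P_{k+1}=P_k\cap\{g\ge0\}$. The cut is *valid* if $P_k\cap\{g\le 0\}\subseteq L$. If all cuts are valid, induction gives

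$$P\setminus P_k\subseteq L,\qquad P\cap\{g\le0\}\subseteq L\ \text{ for every cut } g\ge 0 \text{ made so far}. \tag{2.3}$$

The algorithm stops when $P_k=\emptyset$. Then $P\subseteq L$, so the incumbent is an exact global optimum.

In the search phase the algorithm pivots to better adjacent vertices of $P_k$ until it reaches a vertex $x$ with no better neighbor. Whenever, in either phase, it meets a vertex of $P_k$ outside $L$, that vertex becomes the incumbent and the search resumes there. We call this an *improvement*. Thus, at the start of the cut phase, $x$ and its neighbors lie in $L$.

Concavity cuts are built as follows. Let $v$ be a vertex of $R$, where $R=P_k$ or $R=P$, and suppose that every edge of $R$ at $v$ begins with a nontrivial segment in $L$. Let $E_i$ be the last point of $L$ on the ray along the $i$th edge. Choose $c\ne0$ with $c^{\mathsf T}(E_i-v)\ge1$ for all $i$. The *concavity cut* at $v$ is $c^{\mathsf T}(y-v)\ge1$. Each $y\in R$ has the form $v+\sum\mu_i(E_i-v)$ with $\mu_i\ge0$, and then $c^{\mathsf T}(y-v)\ge\sum\mu_i$. Hence the cut is valid, and $c^{\mathsf T}(y-v)>0$ on $R\setminus\{v\}$.

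Cone adaptation applies to a vertex $x$ of $P_k$ in $\operatorname{int}L$. Take $c$ from the concavity cut at $x$ and put

$$h(y)=c^{\mathsf T}(y-x)/\|c\|.$$

Move from $x$ in the direction $-c$ to the point $x'\in\operatorname{bd}L$. Then $h(x')=-\lambda$, where $\lambda=\|x-x'\|>0$. The smallest cone with apex $x'$ that contains $P_k$ is generated by rays through certain vertices $z_1,\dots,z_s$ of $P_k$. If some $z_i$ is outside $L$, an improvement is made. Otherwise the $i$th ray leaves $L$ at a point $e_i=z_i+t_i(z_i-x')$ with $t_i\ge0$, and

$$h(e_i)=(1+t_i)\,h(z_i)+t_i\lambda. \tag{2.4}$$

This number is positive, since $h(z_i)>0$ if $z_i\neq x$, and $t_i>0$ if $z_i=x$. Let $\beta=\min_i h(e_i)$, and let $q_i$ be the point of the $i$th ray with $h(q_i)=\beta$. A *cone adaptation cut* at $x$ is a cut $g\ge0$ with

$$g(x)=-1,\qquad g(q_i)\le0\le g(e_i)\quad(i=1,\dots,s). \tag{2.5}$$

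One example is $g=h/\beta-1$. Porembski selects $g$ by optimizing a linear function over (2.5). We allow any choice.

**THEOREM 2.1.** *Let $x\in\operatorname{int}L$ and $z_1,\dots,z_s\in L$ be as above. Let $r$ be the least distance from one of these points to $\operatorname{bd}L$, and let $D$ be the diameter of $L$. Then every cone adaptation cut at $x$ is valid, and*

$$\|y-x\|\ge r^2/D\qquad\text{for all } y\in P_{k+1}.$$

*Proof.* Since $x'$ and $e_i$ lie on $\operatorname{bd}L$, we have $\lambda\ge r$ and $t_i=\|e_i-z_i\|/\|z_i-x'\|\ge r/D$. So (2.4) gives $\beta\ge r^2/D$.

By (2.5), $g$ vanishes at some $u_i\in[q_i,e_i]\subseteq L$, and $h(u_i)\ge\beta$. Write $y\in P_k$ as $x'+\sum\mu_i(u_i-x')$ with $\mu_i\ge0$, and put $\mu=\sum\mu_i$. Then

$$g(y)=(1-\mu)\,g(x'),\qquad h(y)+\lambda\ge\mu(\beta+\lambda).$$

For $y=x$ the second relation gives $\mu<1$, and the first then gives $g(x')<0$.

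Now let $y\in P_k$ be arbitrary. If $g(y)\le0$, then $\mu\le1$, so $y\in\operatorname{conv}(x',u_1,\dots,u_s)\subseteq L$. If $g(y)\ge0$, then $\mu\ge1$, so $\|y-x\|\ge h(y)\ge\beta$. □

## 3. Finite convergence without an optimality tolerance

### 3.1. THE FC CONDITION AND CRITICAL POINTS

Porembski imposes the following condition for each incumbent value.

**FC** *If two distinct points of $L$ lie on edges of $P$, then the open segment between them lies in $\operatorname{int}L$.*

It holds, for example, when $f$ is strictly concave.

We call a point $w$ *critical* if it is of one of two kinds:

- a vertex of $P$ with $f(w)=\hat f$;
- a point of $\operatorname{bd}L$ on an edge of $P$ that has one endpoint in $L$ and the other outside $L$.

In Porembski's notation the critical points form the set $V_=(\hat f)\cup V_E(\hat f)$.

The *test points* of an iteration are the local optimum $x$ and, if $x\in\operatorname{int}L$, the vertices $z_1,\dots,z_s$. Apart from pivoting, the algorithms below use three kinds of steps:

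- *improvements*;
- *vertex cuts*, that is, valid cuts derived at a vertex $v$ of $P$ and violated by $v$, with no $v$ used twice;
- *regular cuts*, that is, cone adaptation cuts at $x$.

### 3.2. VERTICES OF $P_k$ AND THEIR LIMIT POINTS

Let $S$ be the set of points of $L$ that lie on an edge of $P$ with at least one endpoint in $L$. It is a finite union of closed segments, so

$$Q=\operatorname{conv}S$$

is a compact subset of $L$.

**LEMMA 3.1.** *If all cuts are valid, every vertex of $P_k$ either lies in $Q$ or is a vertex of $P$ outside $L$.*

*Proof.* Vertices of $P$ in $L$ belong to $S$. A vertex of $P_k$ that is not a vertex of $P$ lies on the hyperplane $g=0$ of an earlier cut. It therefore lies in the polytope $T=P\cap\{g\le0\}$, and $T\subseteq L$ by (2.3).

A vertex of $T$ is a vertex of $P$ or a point where an edge of $P$ crosses the hyperplane. In both cases it lies on an edge of $P$ with an endpoint in $T$, so it belongs to $S$. Hence $T\subseteq Q$. □

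**LEMMA 3.2.** *Under FC, every point $w\in Q\cap\operatorname{bd}L$ is critical.*

*Proof.* Write $w=\sum\alpha_jy_j$ as a convex combination of distinct points of $S$ with positive weights. Suppose there are at least two terms. By FC, the point $(\alpha_1y_1+\alpha_2y_2)/(\alpha_1+\alpha_2)$ lies in $\operatorname{int}L$. Since $w$ is a convex combination of points of $L$ that gives this point positive weight, $w\in\operatorname{int}L$, a contradiction.

So $w\in S$, and $w$ lies on an edge of $P$ with an endpoint in $L$. If the other endpoint is outside $L$, then $w$ is critical. If both endpoints are in $L$, then FC forces $w$ to be one of them, and $f(w)=\hat f$ because $w\in\operatorname{bd}L$. □

**THEOREM 3.1.** *Assume FC, and consider an infinite run made of improvements, vertex cuts and regular cuts. From some step on, $L$ is constant and all steps are regular cuts. The test points of these cuts have a cluster point $w$ that is critical and belongs to every $P_k$.*

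*Proof.* By Lemma 3.1, each improvement yields a vertex of $P$ better than all earlier incumbents. So improvements, like vertex cuts, are finite in number. This proves the first assertion.

For the remaining cuts, let $x_k$ and $r_k$ denote the point $x$ and the number $r$ of Theorem 2.1. Choose a convergent subsequence $(x_{k_j})$. Since $x_{k_{j+1}}\in P_{k_j+1}$,

$$r_{k_j}^2/D\le\|x_{k_{j+1}}-x_{k_j}\|\longrightarrow0. \tag{3.6}$$

Let $p_j$ be a test point of cut $k_j$ at distance $r_{k_j}$ from $\operatorname{bd}L$. By Lemma 3.1, $p_j\in Q$. Hence $(p_j)$ has a cluster point $w\in Q\cap\operatorname{bd}L$, which is critical by Lemma 3.2. Finally, $p_j\in P_{k_j}$, and the sets $P_k$ are closed and decreasing. So $w$ lies in all of them. □

### 3.3. THE MODIFIED ALGORITHM

Fix $\varrho>0$. Call a critical point *unused* if no vertex cut has been derived at it. The cut phase obeys the following rule.

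> If some test point is at distance less than $\varrho$ from an unused critical point $w$, take one of these steps:
>
> (a) if $w$ lies on an edge of $P$ with an endpoint outside $L$, make that endpoint the incumbent;
>
> (b) if $w$ is a vertex of $P$, derive a concavity cut at $w$.
>
> If there is no such test point, derive a regular cut at $x$.

Under FC the rule can always be carried out. The endpoint in (a) belongs to $P_k$ by (2.3), so (a) is an improvement. If (a) is unavailable, then $w$ is a vertex of $P$ whose edges all lie in $L$, so a concavity cut at $w$ exists. If $x\in\operatorname{bd}L$, then $x$ is critical by Lemmas 3.1 and 3.2, and it is unused because $x\in P_k$. Thus a regular cut is requested only when $x\in\operatorname{int}L$.

Porembski (2002, Subsection 3.3) takes $\varrho$ smaller than the distance from $w$ to the hyperplane of any cut in (b). Such a cut removes the whole ball of radius $\varrho$ around $w$, so no later test point lies in that ball. For his radii the word "unused" can therefore be deleted, and the rule is exactly his. The next theorem thus contains his Theorem 3.3.

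**THEOREM 3.2.** *Let problem (1.1) satisfy the assumptions of Section 1 and FC, and let $\varrho>0$ be arbitrary. The modified algorithm stops after finitely many steps, and its final incumbent is a vertex of $P$ that minimizes $f$ over $P$.*

*Proof.* Suppose the run is infinite, and take $w$ from Theorem 3.1. Since $w$ lies in every $P_k$, it is never used. Yet arbitrarily late regular cuts have a test point within $\varrho$ of $w$, which the rule forbids.

So the run stops, with $P_k=\emptyset$. The incumbent is optimal by (2.3), and it is a vertex of $P$ by Lemma 3.1. □

## 4. Implementation and the role of FC

The critical points are not known in advance. Porembski (2002, Section 4) detects them from the slacks $s_j(p)=b_j-a_j^{\mathsf T}p$ of a test point $p$, where $a_j^{\mathsf T}$ is the $j$th row of $A$. For a tolerance $\varphi>0$ put

$$I=\{j\mid s_j(p)\le\varphi\},\qquad M=\{y\mid a_j^{\mathsf T}y=b_j\text{ for all } j\in I\}.$$

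His case distinction can be arranged as the following test, in which $\theta>1$ is fixed.

1. If the rows indexed by $I$ have rank less than $n-1$, then $p$ *passes*.
2. If $M=\{v\}$, where $v$ is a vertex of $P$ that lies in $P_k$, make an improvement or a vertex cut. Specifically, make an improvement if $f(v)<\hat f$, a concavity cut at $v$ if $f(v)=\hat f$, and a cone adaptation cut at $v$ if $f(v)>\hat f$. If the construction of the cut meets a vertex outside $L$, make an improvement instead.
3. If $M$ is a line containing an edge of $P$, make an improvement if an endpoint of the edge is outside $L$. If both endpoints are in $L$ and the orthogonal projection of $p$ onto $M$ lies in the edge, then $p$ *passes*.
4. In all remaining situations, replace $\varphi$ by $\varphi/2$ or by $\sigma/\theta$, where $\sigma=\max_{j\in I}s_j(p)$, and repeat.

A regular cut is derived when all test points pass.

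Each test is finite. Indeed, if $I$ consists exactly of the constraints active at $p$, then $M$ is the affine hull of the smallest face of $P$ containing $p$, and one of cases 1–3 ends the test. In case 4 we therefore have $0<\sigma\le\varphi$. So $\varphi$ stays positive and decreases geometrically, and $I$ becomes the active set unless the test ends earlier.

**THEOREM 4.1.** *Let problem (1.1) satisfy the assumptions of Section 1 and FC. Suppose that every test starts with $\varphi\ge\varphi_0$, where $\varphi_0>0$ is fixed. Then the implemented algorithm stops after finitely many steps at an exact global optimum.*

*Proof.* We show that a critical point $w$ has a neighborhood, independent of $k$, in which no point passes as long as $w$ is critical and lies in $P_k$.

Let $J$ be the set of constraints active at $w$, and let $M_J$ be the solution set of the corresponding equations. Either $w$ is a vertex of $P$ and $M_J=\{w\}$, or $M_J$ is the line through an edge with an endpoint outside $L$. Put $\Theta=\max\{2,\theta\}$, and choose $\eta\in(0,\varphi_0]$ with $s_j(w)>\Theta\eta$ for all $j\notin J$. Every $p$ close enough to $w$ satisfies

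$$s_j(p)<\eta\quad(j\in J),\qquad s_j(p)>\Theta\eta\quad(j\notin J).$$

Consider a round of the test for such a point with $\varphi\ge\eta$, as holds in the first round. Then $I\supseteq J$, which excludes case 1.

- If $I=J$, the test ends with an improvement or a vertex cut.
- If $I\ne J$, then $M\subseteq M_J\setminus\{w\}$, so $M$ is not a line and $p$ does not pass in this round. Moreover $\sigma>\Theta\eta$, so a reduced tolerance is still at least $\sigma/\Theta>\eta$.

By induction on the rounds, $p$ never passes.

In particular, a local optimum on $\operatorname{bd}L$, being critical, does not pass, so regular cuts are well defined. Vertex cuts are derived only at vertices that lie in $P_k$, so no vertex is used twice. An infinite run would now, by Theorem 3.1, have passing test points arbitrarily close to a critical point that lies in every $P_k$. We have just excluded this. Optimality follows from (2.3). □

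The hypothesis on $\varphi$ is met simply by starting every test at $\varphi_0$. Porembski instead carries the last tolerance over to the next test, and the proof of his Theorem 4.1 argues that the reductions cease once $\varphi$ is small. Whenever they do cease, our Theorem 4.1 applies.

Smallness of $\varphi$ alone does not prevent a reduction, however. Take

$$P=\{y\in\mathbb R^3\mid \pm y_1\le y_3,\ \pm y_2\le2y_3,\ y_3\le1\},\qquad p=(0,0,\varphi),\quad 0<\varphi<\tfrac12 .$$

Here $M$ is the $y_2$-axis, which meets $P$ only at the origin, so the tolerance is reduced however small it is. We do not know whether such points can occur infinitely often in an actual run. We therefore make no claim for carried-over tolerances that tend to zero. This question does not affect Theorem 3.2, whose algorithm involves no such tolerance.

Finally, FC enters the proofs only through Lemma 3.2. Suppose it is dropped, but all except finitely many regular cuts satisfy $r_k\ge\delta$ for some fixed $\delta>0$. Then (3.6) already rules out an infinite run. This recovers the local criterion with which Porembski (2002) closes.
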